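# RATE-OPTIMAL ESTIMATION OF CONTINUOUS-TIME SIGNALS FROM SAMPLES QUANTIZED WITH CORRELATED GAUSSIAN DITHER

Claude

*Autonomous unpublished manuscript*

## Abstract

A bounded uniformly continuous signal $f$, on a finite interval or on the half-line, is to be recovered from the bits $\mathrm{sgn}[f(k/W)+\xi_k]$. The Gaussian noise $\{\xi_k\}$ is added on purpose and is not observed by the receiver. For independent identically distributed noise, the worst-case mean-square error over Lip $\alpha$, $0<\alpha\le1$, cannot decay faster than $W^{-2\alpha/(2\alpha+1)}$. We construct a correlated, nonstationary Gaussian sequence with the same marginals, and a receiver needing no knowledge of $\alpha$, for which the mean square of the *uniform* error is $O(W^{-2\alpha/(\alpha+1)})$. No noise chosen independently of the signal gives a better order, and the same scheme is rate-optimal for every concave modulus of continuity. On a finite interval, no unobserved zero-mean Gaussian noise improves on the order $1/W$, even for constant signals. For Lipschitz signals on $[0,1]$, a stationary Gaussian noise with sufficiently large variance and a spectrum depending on $W$ gives $O((\log W/W)^{4/5})$.

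## I. INTRODUCTION

Let $f$ be a uniformly continuous signal with $|f|\le c_0$ and modulus of continuity $\omega(f,h)$, and suppose that only the bits

$$(1)\quad Z_k=\mathrm{sgn}[f(k/W)+\xi_k]$$

are available. Masry and Cambanis [1], [2] showed that these bits determine $f$ in the limit $W\to\infty$ when the $\xi_k$ are independent $N(0,\sigma^2)$ variates. Their estimate is a local average of the bits followed by a memoryless nonlinearity. On the half-line it obeys the following bound.

**Proposition 1 [1, Theorem 2].** For $t\ge0$, with $I_0$ the modified Bessel function and $A_1,A_2$ independent of $W$,

$$(2)\quad E[\hat f(t)-f(t)]^2\le A_1\,\omega^2(f,\sqrt{t/W})+A_2\,e^{-2Wt}I_0(2Wt).$$

For fixed $t>0$ the last term has order $W^{-1/2}$, so the rate on Lip $\alpha$ is $W^{-\min(\alpha,1/2)}$. Averaging over a window of adjustable length $h$ gives an error of order $\omega^2(f,h)+(Wh)^{-1}$. This leads to $W^{-2\alpha/(2\alpha+1)}$, and to $W^{-2/3}$ for Lipschitz signals; see Masry [3]. Minimax rates of this type were obtained for randomly placed binary sensors by Wang and Ishwar [4] and by Masry and Ishwar [5]. The order $1/W$ was reached for bandlimited signals by Kumar and Prabhakaran [6]. Dabeer and Masry [7] treated dependent noise for signals with finitely many parameters.

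Independent Gaussian noise has two limitations: (i) the exponent $2\alpha/(2\alpha+1)$ cannot be increased, and (ii) on the half-line the worst-case uniform error does not tend to zero. Faster rates are known in other models, where the receiver knows the dither [8], [9], or where the quantizer has feedback [10]. In particular, with known thresholds the problem is that of recovering a boundary from noiselessly labelled points, and there the exponent $2\alpha/(\alpha+1)$ is familiar from the work of Korostelev and Tsybakov [11].

This paper shows that both limitations disappear when the *covariance* of the noise is suitably chosen. The transmitter is still (1). The noise is still jointly Gaussian with $N(0,\sigma^2)$ marginals, $\sigma$ arbitrary, and its values are still hidden from the receiver. The order $W^{-1/2}$ in (2) becomes $W^{-1}$, the supremum over $t$ moves inside the expectation, and the resulting rates cannot be improved even by revealing the noise.

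Several ingredients are borrowed. Oscillating dithers are classical (see the introduction of [1], and [8]), and we use the low-discrepancy sequence of van der Corput. Windows are selected by Lepskii's rule [12]. Knudson, Saab and Ward [13] recovered a lost scale from the frequency of a bit, and a contraction was used for a different inversion in [6]. The lower bounds use Le Cam's two-point method [14].

## II. NEW RECONSTRUCTION SCHEME

Let $I=[0,T]$ with $1\le T<\infty$, or $I=[0,\infty)$ with $T=\infty$. The sampling rate $W$ is a positive integer, the bits (1) are sent for $k/W\in I$, and $\mathrm{sgn}\,0=1$. The receiver knows $W$, $T$, $c_0$ and the law of the noise. We write $\|\cdot\|$ for the supremum norm on $I$, and $\phi,\Phi$ for the standard normal density and distribution function.

**Definition.** $U(c_0)$ consists of the uniformly continuous $f$ on $I$ with $\|f\|\le c_0$. A *concave modulus* is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. For such $\omega$, $U(c_0,\omega)$ consists of those $f\in U(c_0)$ with $\omega(f,h)\le\omega(h)$ for all $h$.

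The idea is as follows. A sinusoid with Gaussian coefficients and amplitude $R$ measures $f/R$ locally with high precision. The single number $R$ is then estimated from a whole unit interval of data. Since $R$ may be too small, independent copies of this arrangement are interleaved.

The bits are unchanged when signal and noise are multiplied by the same positive number. We therefore take $\sigma^2=2$, and write $c=\sqrt2c_0/\sigma$ for the rescaled bound on $f$.

**The noise.** For $\nu\ge1$, call the indices $5\nu-5,\dots,5\nu-1$ a *frame*. There is a unique representation

$$\nu=2^\ell(2i+1)+2^{2\ell+1}v,\qquad \ell\ge0,\quad 0\le i<2^\ell,\quad v\ge0,$$

and we call this frame the $v$-th frame of *stream* $j=2^\ell+i$. The frames of stream $j$ recur with period $M_j=2^{2\ell+1}$, which is nondecreasing in $j$ and at most $2j^2$.

For $v=\sum b_r2^r$ in binary, put $\theta_v=2\pi\sum b_r2^{-r-1}$. Let $G_{j1},G_{j2},\varepsilon_{jv1},\varepsilon_{jv2}$, for $j\ge1$ and $v\ge0$, be independent $N(0,1)$ variates. The five noise values in frame $v$ of stream $j$ are

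$$(3)\quad \sqrt2\,(G_{j1}\cos\theta_v+G_{j2}\sin\theta_v),\quad \varepsilon_{jv1}+G_{j1},\quad \varepsilon_{jv1}-G_{j1},\quad \varepsilon_{jv2}+G_{j2},\quad \varepsilon_{jv2}-G_{j2}.$$

This defines a zero-mean Gaussian sequence of variance 2 which does not depend on $W$ or $c_0$. We refer to the five bits of a frame as the *leading bit*, *pair 1* and *pair 2*.

**The receiver.** Fix a stream and suppress the index $j$. Put

$$\tau=5M/W,\qquad N=\lfloor1/\tau\rfloor,\qquad V=\lfloor T/\tau\rfloor,\qquad B=6c+6.$$

The sampling times of frame $v$ lie in $[v\tau,(v+1)\tau)$. Let $s_v$ be the first of them. A stream with $N=0$ is rejected. Each of the finitely many others is processed in three steps.

*Step 1.* Let $m$ range over the powers of two with $1\le m\le N$. For $t\in I$, let $\bar Z_m(t)$ be the average of the leading bits of $m$ consecutive frames of the stream, starting with frame $\min(\lfloor t/\tau\rfloor,V-m)$. Set

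$$(4)\quad g_m(t)=\sin[\pi\bar Z_m(t)/2].$$

Choose the largest $m$ such that $|g_m(t)-g_{m'}(t)|\le16/m'$ for all powers of two $m'\le m$. Let $\hat g(t)$ be this $g_m(t)$, truncated to $[-1/4,1/4]$.

*Step 2.* For $i=1,2$, let $D_i$ be the fraction of the frames $v<N$ in which the two bits of pair $i$ differ. For a bounded function $F$ on $I$ and $x\ge0$, define

$$H(F,x)=\frac1N\sum_{v<N}\big[\Phi(x-F(s_v))-\Phi(-x-F(s_v))\big],$$

$$(5)\quad Q_i(F)=\max\{x\in[0,B]:H(F,x)\le D_i\},\qquad \Lambda(F)=\sqrt{2Q_1^2(F)+2Q_2^2(F)}.$$

By Lemma 2 below, $r\mapsto\Lambda(r\hat g)$ is a contraction of $[0,2B]$ with constant $1/2$. Let $\hat R$ be its fixed point.

*Step 3.* Accept the stream if $3c+1\le Q_i(0)\le5c+4$ for both $i$.

The estimate is

$$(6)\quad \hat f_W(t)=\hat R\,\hat g(t),$$

computed from the first accepted stream. If no stream is accepted, $\hat f_W=0$. The following results are proved in Section III.

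**Theorem 1.** Let $c_0,\sigma>0$, and use the noise (3) and the estimate (6), scaled to noise variance $\sigma^2$. There is a constant $A$, depending only on $c_0$ and $\sigma$, such that for all $W\ge1$, $1\le T\le\infty$ and $f\in U(c_0)$,

$$(7)\quad E\sup_{t\in I}[\hat f_W(t)-f(t)]^2\le A\left\{\inf_{0<h\le1}\Big[\omega^2(f,h)+\frac1{(Wh)^2}\Big]+\frac1W\right\}.$$

**Corollary 1.** In the setting of Theorem 1:

a. $E\|\hat f_W-f\|^2\le A[\omega^2(f,W^{-1/2})+2/W]$.

b. If $f\in\mathrm{Lip}\,\alpha$, $0<\alpha\le1$, then $E\|\hat f_W-f\|^2=O(W^{-2\alpha/(\alpha+1)})$.

c. For every $f\in U(c_0)$, with probability one, $\hat f_W\to f$ uniformly on $I$ as $W\to\infty$ through all the integers.

The almost sure result of [1], by comparison, concerns Lipschitz signals, compact subintervals and a sparse sequence of sampling rates. We turn next to lower bounds.

**Theorem 2.** Fix $t_0\in I$ and any receiver, and put $r(f)=E[\hat f(t_0)-f(t_0)]^2$.

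a. Let the noise have any joint law not depending on $f$, and allow the receiver to know its values. For every concave modulus $\omega$ and every $h\ge1/W$,

$$\sup_{f\in U(c_0,\omega)}r(f)\ge\frac18\min\Big\{\omega^2(h),\ \frac{c_0^2}{(7Wh)^2}\Big\}.$$

b. Let the noise be zero-mean and jointly Gaussian, with any covariance. If $\hat f(t_0)$ depends only on a fixed set of $n\ge1$ bits, then $r(f)\ge c_0^2/(72n)$ for some constant signal $f\in U(c_0)$.

c. Let the noise be independent $N(0,\sigma^2)$ and unobserved, and let $\omega(h)=Lh^\alpha$ with $L>0$ and $0<\alpha\le1$. There is $a=a(c_0,\sigma,L,\alpha)>0$ such that $\sup_{U(c_0,\omega)}r(f)\ge aW^{-2\alpha/(2\alpha+1)}$ for all large $W$. If $T=\infty$, then also $\sup_{U(c_0,\omega)}E\|\hat f-f\|^2\ge a$ for every $W$.

**Corollary 2.** The following hold as $W\to\infty$, both for the pointwise and for the uniform mean-square error.

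a. Let $\omega$ be a concave modulus and let $h_W$ solve $Wh\,\omega(h)=1$. The least worst-case error over $U(c_0,\omega)$, among all noises and receivers allowed in Theorem 2a, has exact order $\omega^2(h_W)$. The scheme (3), (6) attains this order for every $\omega$.

b. Let $I=[0,1]$, and consider any subclass of $U(c_0)$ that contains all constants in $[-c_0,c_0]$ and has a common Lipschitz bound. With unobserved zero-mean Gaussian noise, the least worst-case error over this class has exact order $1/W$.

Thus, with Gaussian dither on a finite interval, Lipschitz signals can be estimated at the same rate as constants.

The sequence (3) is not stationary. For Lipschitz signals, the rate $W^{-2/3}$ can also be beaten by a stationary noise, namely a line spectrum on a weak white background. Put

$$d=2\lceil5\log W\rceil+1,\qquad n=\lfloor W/d\rfloor,\qquad \delta=n^{-1/5},\qquad m=2\lfloor n^{3/5}/2\rfloor .$$

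**Theorem 3.** Let $I=[0,1]$ and $\sigma\ge8c_0$, and let $W$ be large enough that $n\ge4$. Let $\{\xi_k\}$ be the zero-mean stationary Gaussian sequence with

$$(8)\quad E\,\xi_k\xi_{k+l}=\sigma^2\Big[(1-\delta^2)\,1_{\{d\text{ divides }l\}}\cos\frac{2\pi l}{dm}+\delta^2\,1_{\{l=0\}}\Big].$$

There is a receiver, using only the bits, such that every $f\in U(c_0)$ with Lipschitz constant $L$ satisfies

$$E\|\hat f-f\|^2\le A(c_0,\sigma,L)\,(\log W/W)^{4/5}.$$

We remark that a nonlocal operation such as Step 2 is unavoidable. By Theorem 2b, an estimate confined to a window of length $h\ge1/W$ has worst-case error of order at least $(Wh)^{-1}$, whatever the Gaussian covariance.

We also note that our results concern orders of convergence. The constant obtained in (7) is large, and no attempt has been made to reduce it. Whether the exponent $4/5$ is optimal among stationary Gaussian noises is not settled here.

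## III. PROOFS

We use Hoeffding's inequality [15]: an average of $N$ independent variables with values in $[0,1]$ exceeds its mean by $x$ or more with probability at most $e^{-2Nx^2}$.

In Lemmas 1–3 we fix a stream with $N\ge1$. Through the proof of Corollary 1, $C$ denotes constants depending only on $c$. Put

$$R=\sqrt{2G_1^2+2G_2^2},\qquad g=f/R,\qquad w=\omega(f,4/W),\qquad \Delta=\inf_{0<h\le1}\Big[\omega(f,h)+\frac1{Wh}\Big].$$

If $h\ge1/W$ then $w\le4\omega(f,h)$. If $h<1/W$ then $w\le2c\le2c/(Wh)$. Hence

$$(9)\quad w\le C\Delta.$$

**Lemma 1.** If $R\ge4c$, then for every $0<h\le1$,

$$R\,\|\hat g-g\|\le96\,\omega(f,h)+480\,MR/(Wh).$$

*Proof.* Here $\|g\|\le1/4$. For some phase $\psi$, the leading bit of frame $v$ is $+1$ exactly when $\cos(\theta_v-\psi)\ge-g(s_v)$.

Let $m$ be a power of two. Any $m$ consecutive integers $v$ run through all residues modulo $m$, so exactly one of their angles $\theta_v$ falls in each arc $[2\pi l/m,2\pi(l+1)/m)$. An arc occupying a fraction $p$ of the circle therefore contains between $mp-2$ and $mp+2$ of these angles. For the arc $\{\theta:\cos(\theta-\psi)\ge-y\}$ we have $p=\frac12+\frac1\pi\arcsin y$.

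Let $g_-$ and $g_+$ be the least and greatest values of $g(s_v)$ over the frames used in (4). Then

$$\frac2\pi\arcsin g_--\frac4m\le\bar Z_m(t)\le\frac2\pi\arcsin g_++\frac4m .$$

These frames lie within distance $2m\tau$ of $t$. Since $\sin(\pi x/2)$ is increasing and $\pi/2$-Lipschitz on $[-1,1]$,

$$|g_m(t)-g(t)|\le b(m)+7/m,\qquad b(m)=\omega(f,2m\tau)/R .$$

Call $m$ *good* if $b(m)\le1/m$. If $m$ is good, so is every $m'\le m$, and then $|g_m-g_{m'}|\le16/m'$. The window selected in Step 1 is therefore at least $m$, which gives $|\hat g-g|\le16/m+8/m=24/m$.

If $m$ is not good, let $m_*<m$ be the largest good value. Then $b(m)\ge b(2m_*)>1/(2m_*)$, so $|\hat g-g|\le24/m_*\le48b(m)$. If there is no good value, then $b(m)>1$ and the last bound is trivial. In all cases

$$\|\hat g-g\|\le48\max\{b(m),1/m\}.$$

For $h\ge\tau$, choose $m$ with $h/(2\tau)<m\le h/\tau$ and use $\omega(f,2h)\le2\omega(f,h)$. For $h<\tau$, the assertion follows from $\|\hat g-g\|\le1/2$. ∎

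Let $G=(G_1,G_2)$ and

$$e=\sum_{i=1}^2\big|D_i-E(D_i\mid G)\big|,\qquad \kappa=2\phi(B+c),\qquad \eta=w+e/\kappa .$$

Given $G$, each $D_i$ is an average of $N$ independent indicators, so

$$(10)\quad E(e^2\mid G)\le1/N.$$

**Lemma 2.** For bounded $F,F'$ and $i=1,2$,

$$(11)\quad |Q_i(F)-Q_i(F')|\le\|F-F'\|,\qquad |\Lambda(F)-\Lambda(F')|\le2\|F-F'\|,$$

$$(12)\quad |Q_i(f)-\min(|G_i|,B)|\le\eta.$$

*Proof.* $H(F,x)$ is the average over $v<N$ of $P(|\varepsilon+F(s_v)|\le x)$, where $\varepsilon$ is $N(0,1)$. With $a=\|F-F'\|$, it follows that $H(F',x-a)\le H(F,x)$ for $x\ge a$. Hence $Q_i(F')\ge Q_i(F)-a$. Symmetry gives the first part of (11), and the triangle inequality in the plane gives the second.

The bits of pair $i$ in frame $v$ differ if $|\varepsilon_{vi}+f(s_v)|<|G_i|-w$. They agree if $|\varepsilon_{vi}+f(s_v)|>|G_i|+w$. Thus

$$H\big(f,(|G_i|-w)_+\big)\le E(D_i\mid G)\le H(f,|G_i|+w).$$

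Moreover $\partial H(f,x)/\partial x\ge\kappa$ on $[0,B]$. Put $y=Q_i(f)\le B$. If $y>|G_i|+w$, then

$$e\ge H(f,y)-H(f,|G_i|+w)\ge\kappa(y-|G_i|-w).$$

If $y<x:=\min(|G_i|,B)-w$, then $y<B$, so $H(f,y)=D_i$ and

$$e\ge H(f,x)-H(f,y)\ge\kappa(x-y).$$

These two estimates prove (12). ∎

**Lemma 3.** The stream is accepted whenever $\eta\le1$ and $|G_1|,|G_2|\in[4c+2,4c+3]$. Whenever the stream is accepted,

$$(13)\quad \|\hat R\hat g-f\|\le C(e+M\Delta).$$

*Proof.* By Lemma 2, $|Q_i(0)-\min(|G_i|,B)|\le c+\eta$. This proves the first assertion.

Suppose the stream is accepted and $\eta\le1$. The same inequality gives $2c\le|G_i|<B$ for both $i$. Hence $4c\le R\le2B$, and $|\Lambda(f)-R|\le2\eta$ by (12). Put $X=\|\hat R\hat g-f\|$. Since $\hat R=\Lambda(\hat R\hat g)$, (11) gives $|\hat R-R|\le2X+2\eta$. Therefore

$$X\le\tfrac14|\hat R-R|+R\|\hat g-g\|\le\tfrac12X+\tfrac12\eta+R\|\hat g-g\| .$$

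Thus $X\le\eta+2R\|\hat g-g\|$, and (13) follows from Lemma 1 and (9).

If $\eta>1$, then $X\le B/2+c\le C\eta$, and (9) again gives (13). ∎

**Proof of Theorem 1.** The error never exceeds $B/2+c$, so by (9) we may assume $w\le1/2$. Let $J$ be the first accepted stream, with $J=\infty$ if there is none. Put

$$q=\tfrac12\,P(4c+2\le|G_1|\le4c+3)^2>0,$$

and let $j_*$ be the first $j$ with $N_j<8/\kappa^2$.

For $j<j_*$, (10) and Chebyshev's inequality give $P(\eta_j>1\mid G_{j1},G_{j2})\le4/(\kappa^2N_j)\le1/2$. By Lemma 3, such a stream is accepted with probability at least $q$. The streams are independent, so

$$P(J\ge j)\le(1-q)^{j-1},\qquad j\le j_*.$$

For $j<j_*$ the event $\{J\ge j\}$ is independent of $e_j$, and $Ee_j^2\le1/N_j\le10M_j/W\le20j^2/W$. By (13),

$$E\|\hat f_W-f\|^2\le C\sum_{j<j_*}(1-q)^{j-1}\Big(\frac{j^2}W+j^4\Delta^2\Big)+C(1-q)^{j_*-1}.$$

The sum is at most $C(1/W+\Delta^2)$. The definition of $j_*$ implies $W\le Cj_*^2$, so the last term is at most $Cj_*^2(1-q)^{j_*-1}/W\le C/W$. Finally, $\Delta^2$ is at most twice the infimum in (7). ∎

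**Proof of Corollary 1.** For parts a and b, take $h=W^{-1/2}$ and $h=W^{-1/(\alpha+1)}$ respectively.

For part c, fix $j$. Then $N_j\sim W/(5M_j)$, and Hoeffding's inequality gives $P\big(e_j>2\sqrt{\log W/N_j}\big)\le4W^{-2}$. By the Borel–Cantelli lemma, almost surely $e_j\to0$ for every $j$. Also, almost surely some stream $j_0$ has $|G_{j_01}|,|G_{j_02}|\in[4c+2,4c+3]$, and $j_0$ does not depend on $W$. Uniform continuity gives $w\to0$ and $\Delta\to0$. By Lemma 3, $J\le j_0$ for all large $W$, and (13) completes the proof. ∎

**Proof of Theorem 2.** Suppose that the laws of the receiver's data under $f$ and $f'$ are at total variation distance at most $1/2$. Integrating $(x-a)^2+(x-b)^2\ge(a-b)^2/2$ against the minimum of the two laws gives

$$(14)\quad \max\{r(f),r(f')\}\ge[f(t_0)-f'(t_0)]^2/8.$$

By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ [14], it suffices that the Kullback–Leibler divergence be at most $1/2$. Quantization does not increase this divergence.

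Let $\beta(t)=(1-|t-t_0|/h)_+$ with $h\ge1/W$. This function is nonzero at no more than $3Wh$ sampling times. If $0<\gamma\le\omega(h)$, concavity gives $\omega(\gamma\beta,u)\le\gamma\min(1,u/h)\le\omega(u)$.

a. Put $K=\lceil6Wh\rceil\le7Wh$ and $\gamma=\min\{\omega(h),c_0/K\}$. For $0\le l<K$, the signals $l\gamma$ and $l\gamma+\gamma\beta$ belong to $U(c_0,\omega)$. With the same noise they produce the same bits, unless $-\xi_k\in(l\gamma,(l+1)\gamma]$ for some $k$ with $\beta(k/W)>0$. These $K$ intervals are disjoint, so the probabilities of the $K$ exceptional events sum to at most $3Wh\le K/2$. One of them is at most $1/2$, and (14) applies to the data consisting of both noise and bits.

b. Put $\epsilon=1/(2\sqrt n)$ and $\lambda=1+\epsilon$, and compare the constants $c_0$ and $c_0/\lambda$. We have $\mathrm{sgn}(c_0/\lambda+\xi_k)=\mathrm{sgn}(c_0+\lambda\xi_k)$. Let $\xi$ be the vector of the $n$ relevant noise values, and let $n'\le n$ be the rank of its covariance. The divergence of the law of $\lambda\xi$ from that of $\xi$ is

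$$\tfrac{n'}2(\lambda^2-1-2\log\lambda)\le n\epsilon^2=\tfrac14 .$$

Since $c_0-c_0/\lambda\ge c_0/(3\sqrt n)$, the assertion follows from (14).

c. Compare $0$ with $Lh^\alpha\beta$, where $h=[\sigma^2/(3L^2W)]^{1/(2\alpha+1)}$. For large $W$ we have $h\ge1/W$ and $Lh^\alpha\le c_0$. The divergence between the unquantized noisy samples is at most $3WL^2h^{2\alpha+1}/(2\sigma^2)=1/2$. Now (14) gives the first assertion.

For $T=\infty$, put $\gamma=\min(c_0,L)$ and

$$f(t)=\gamma\sum_{i\ge0}\zeta_i\,(1-|t-2i-1|)_+,$$

where the $\zeta_i$ are independent and uniform on $\{0,1\}$. Then $f\in U(c_0,\omega)$. Given all the unquantized noisy samples, the $\zeta_i$ remain independent. Let $p_i$ be the smaller of the two posterior probabilities for $\zeta_i$. The $p_i$ are positive, independent and identically distributed, so $\prod(1-p_i)=0$ almost surely. No rule can therefore identify all the $\zeta_i$ with positive probability. Hence $\|\hat f-f\|\ge\gamma/2$ almost surely. ∎

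**Proof of Corollary 2.** For large $W$ we have $1/W\le h_W\le1$. By concavity, $1/W=h_W\omega(h_W)\le\omega^2(h_W)/\omega(1)$. Part a follows by taking $h=h_W$ in Theorems 1 and 2a. Part b follows from Corollary 1a and from Theorem 2b with $n=W+1$. ∎

**Proof of Theorem 3.** Rescale so that $\sigma=1$ and $|f|\le1/8$, and extend $f$ continuously by constants outside $[0,1]$. Implied constants may now depend on the rescaled $L$. The estimate will be truncated to $[-1/8,1/8]$, so we may assume that $W$ is large. Put $h=dm/W$ and $K=\lfloor n/m\rfloor$. Then

$$h\le\delta^2,\qquad 1/m=O(\delta^3),\qquad 1/K=O(\delta^2),\qquad Km\ge n/2,\qquad Kh\ge1-2h.$$

The covariance (8) is realized by $d$ independent interleaved streams

$$\xi_{dv+i}=\rho_i\cos(2\pi v/m-\psi_i)+\delta\varepsilon_{iv},\qquad 0\le i<d.$$

Here $\rho_i\cos\psi_i$ and $\rho_i\sin\psi_i$ are $N(0,1-\delta^2)$, the $\varepsilon_{iv}$ are $N(0,1)$, and all these variates are independent. Since $e^{-1/32}-e^{-9/2}>0.95$, we have $P(1/4\le\rho_i\le3)\ge0.95$ for large $W$.

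*The receiver.* In each stream, let $Y_b$ be the average of the bits with $bm\le v<(b+1)m$, for $0\le b<K$. Let $S$ be the fraction of the $Km/2$ pairs $v=2l,2l+1$ whose two bits differ. Let $\hat g_b$ be $\sin(\pi Y_b/2)$ truncated to $[-1/2,1/2]$, and put

$$\hat\Gamma=\frac1K\sum_b(1-\hat g_b^2)^{-1/2},\qquad \hat\rho=\frac{2\delta\,\hat\Gamma}{\pi^{3/2}S},$$

with $\hat\rho=0$ if $S=0$. For $b=\min(\lfloor t/h\rfloor,K-1)$, let $\hat f(t)$ be the truncated median of the $d$ values of $\hat\rho\hat g_b$. The median serves, as usual, to amplify a constant probability of success.

*An integral estimate.* Fix stream $i$ and condition on $\rho\in[1/4,3]$ and $\psi$. Put

$$x(u)=f(i/W+hu)+\rho\cos(2\pi u-\psi),\qquad p(u)=\Phi(x(u)/\delta).$$

The bits are now independent, and bit $v$ equals $+1$ with probability $p(v/m)$.

Let $P$ be a half-period, that is, an interval between consecutive extrema of the cosine. On $P$ use the variable $y=\rho\cos(2\pi u-\psi)$, so that $|du|=q(y)|dy|$ with $q(y)=[2\pi\sqrt{\rho^2-y^2}]^{-1}$. Since $|f|\le\rho/2$, the function $x$ has a zero $u_0\in P$. The corresponding value of $y$ is $y_0=-f(i/W+hu_0)$, and $|y_0|\le\rho/2$.

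Throughout $P$ we have $|u-u_0|\le C|y-y_0|$. Indeed, $q$ is bounded where $|y-y_0|\le\rho/4$, and elsewhere it suffices that $|u-u_0|\le1/2$. The Lipschitz condition therefore gives

$$|x(u)-(y-y_0)|\le C\delta^2|y-y_0|.$$

Let $\chi$ be either $\phi$ or $2\Phi(1-\Phi)$. Both are even, decrease on $[0,\infty)$ and have Gaussian tails. Hence $\int_P\chi(x/\delta)\,du$ lies between the two integrals $\int_{-\rho}^{\rho}\chi((y-y_0)/\delta')\,q(y)\,dy$ with $\delta'=\delta/(1\pm C\delta^2)$. On $|y-y_0|\le\rho/4$, expand $q$ about $y_0$. The linear term integrates to zero, and the remainder contributes $O(\delta^3)$. The rest of the range contributes an exponentially small amount. Thus

$$(15)\quad \int_P\chi(x(u)/\delta)\,du=\delta\,q(y_0)\int_{-\infty}^{\infty}\chi+O(\delta^3).$$

Since $|x'|\le C$ almost everywhere, (15) with $\chi=\phi$ shows that $p$ has total variation $O(1)$ on every unit interval. Replacing block averages by integrals below therefore costs $O(1/m)$.

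*Moments.* Put $g_b=f(bh)/\rho$ and $\Gamma=K^{-1}\sum_b(1-g_b^2)^{-1/2}$. Exactly two half-periods begin in each interval $[b,b+1)$, and for these $y_0=-\rho g_b+O(\delta^2)$. The union of these $2K$ half-periods differs from $[0,K]$ by at most two partial half-periods. Using (15) and $\int2\Phi(1-\Phi)=2/\sqrt\pi$, we obtain

$$ES=\frac1K\int_0^K2p(1-p)\,du+O(1/m)=\frac{2\delta\,\Gamma}{\pi^{3/2}\rho}+O(\delta^3).$$

By independence of the bits and (15),

$$\mathrm{Var}\,S\le\frac{2ES}{Km}=O(\delta^6),\qquad \mathrm{Var}\,Y_b=\frac1m\Big[\int_b^{b+1}4p(1-p)\,du+O(1/m)\Big]=O(\delta^4).$$

Next, $EY_b=\int_b^{b+1}(2p-1)\,du+O(1/m)$. If $f$ is replaced by a constant $z$, this integral equals $E\,a(z+\delta\varepsilon)$, where $a(z)=\frac2\pi\arcsin(z/\rho)$, continued by $\pm1$ outside $[-\rho,\rho]$. For $|z|\le3\rho/4$, Taylor's formula and the Gaussian tail bound show that this is $a(z)+O(\delta^2)$. The integral is monotone in $f$, and $f=\rho g_b+O(\delta^2)$ on the block. Hence

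$$EY_b=\tfrac2\pi\arcsin g_b+O(\delta^2).$$

*Conclusion.* It follows that each of

$$\hat g_b-g_b,\qquad \hat\Gamma-\Gamma,\qquad S/\delta-2\Gamma/(\pi^{3/2}\rho)$$

has root-mean-square $O(\delta^2)$. The quantity $2\Gamma/(\pi^{3/2}\rho)$ is bounded away from zero. By Chebyshev's inequality there is a constant $C$ such that, for each $b$,

$$|\hat\rho\hat g_b-f(bh)|\le C\delta^2$$

with conditional probability at least $0.9$, and hence with unconditional probability at least $0.85$.

The streams are independent. By Hoeffding's inequality, the median violates this bound with probability at most $e^{-2d(0.35)^2}\le W^{-2}$. There are at most $W$ blocks, and every $t\in[0,1]$ is within $3h$ of the point $bh$ assigned to it. Therefore

$$E\|\hat f-f\|^2\le C\delta^4+C/W=O\big((\log W/W)^{4/5}\big).\qquad∎$$
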